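# How Much Can a Constitution Save? Tight Bounds on Outcome-Contingent Promises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazrak and Zhang determine the smallest volume of outcome-contingent promises that makes an efficient reform a strong equilibrium under a quota rule. We ask how much of it another monotone voting rule can save when stakes are arbitrary and members are seated at random. For rules that treat the two alternatives symmetrically, the expected saving over simple majority is at most $\min\{48\Pi,\sqrt{2W}+2\}$. Here the largest gain from the reform is one, $W$ is the total surplus, and $\Pi$ measures gaps in the distribution of utilities. Both terms are of the right order. If utilities are independent draws from a density bounded below on its supporting interval, the saving is therefore bounded independently of committee size. Other monotone rules obey similar bounds relative to a suitable quota. Finally, consider large, nearly evenly divided committees in which supporters have equal stakes and $W$ is large but small relative to committee size. Among rules that treat the alternatives symmetrically, delegation to a random assembly of about $2W$ members saves asymptotically the most, and we compute the exact constant.

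**Keywords:** outcome-contingent promises, strong equilibrium, constitutional design, sortition, isoperimetry

**JEL Codes:** D71, D72

## 1 Introduction

Many collective decisions are not taken by counting heads. Shareholders cast weighted votes, creditors vote in classes, and electorates delegate to assemblies. When members can bargain before voting, these arrangements may all lead to the same efficient decision. They still differ in how much must change hands to reach it. Since side payments are costly to negotiate and enforce, their volume is a natural criterion for choosing a constitution.

Lazrak and Zhang (2023), henceforth LZ, make this volume precise. In their model, members promise one another transfers contingent on the outcome of a vote, and a promise can be withdrawn only if its recipient agrees. Under a quota rule, strong equilibria exist and are efficient. LZ find the smallest total transfer that supports one. In a divided committee it can be proportional to the number of members.

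In this paper we determine how far that minimum can be lowered by changing the voting rule. We allow every monotone rule and arbitrary stakes. The rule is chosen without knowing which member will occupy which seat.

Our first result is a lower bound. Each rule has an associated quota, independent of utilities, whose minimal transfer it can improve only by an explicit additive error. For *neutral* rules, which treat the two alternatives symmetrically, simple majority serves as this quota. Suppose, for instance, that $I$ utilities are independent and uniform on $[-1,1]$. Simple majority requires a transfer of about $I/4$, with fluctuations of order $\sqrt I$. Yet no neutral rule reduces it by more than an absolute constant in expectation.

Our second result shows that the error has the right order for neutral rules. The worst case is governed by the smaller of two quantities: a polarization index and the square root of the surplus. When both are large, simple majority can be beaten by an unbounded amount.

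Our third result identifies an asymptotically optimal neutral rule in a leading polarized case. Suppose the committee is nearly evenly divided, each supporter gains one unit, and the surplus satisfies $1\ll W\ll I$. It is then optimal to let an assembly of about $2W$ randomly chosen members decide by majority.

**Related literature.** Three lines of work are relevant.

The first studies transfers promised before play, following Jackson and Wilkie (2005). The model, the equilibrium characterization for quota rules and the corresponding minimal transfers are due to LZ. Kavner (2026) allows several alternatives, proves existence under consensus rules, and gives necessary conditions for deviations under anonymous monotone rules. These papers do not optimize the volume of transfers over voting rules.

The second compares voting rules. Buchanan and Tullock (1962) emphasize bargaining costs, and Rae (1969) evaluates rules behind a veil of ignorance. Groseclose and Snyder (1996), Diermeier and Myerson (1999), Le Breton, Sudhölter and Zaporozhets (2012), and Louis-Sidois and Musolff (2024) study what outsiders must pay to capture a committee. The closest extremal result is that, with independent unbiased votes, majority is the balanced rule most resistant to changing a given number of votes. It follows from Harper's inequality; see Heilman (2021, Proposition 2.3), who credits the argument to Kane. In our problem the price of each vote is itself set by the transfers, and majority need not be optimal.

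The third supplies our tools. Barvinok and Samorodnitsky (2007) bound the maximum random weight in a set family by the logarithm of its size. For a family containing half of the sets of size $I/2$, their inequality leaves a loss of order $\log I$ relative to the best such set. Lemma 2 is an estimate of this kind without the logarithm, proved with the coupling method of Marton (1986). The exact constant in our third result uses the induction of Bobkov (1997) with a one-sided gradient, a device also found in Bobkov and Götze (1999).

Section 2 presents the model and Section 3 characterizes minimal transfers. Section 4 gives the lower bound and its tightness, and Section 5 the optimal assembly. Section 6 discusses the assumptions and Section 7 concludes. Proofs are in the Appendix.

## 2 The model

A committee $\mathbb I=\{1,\dots,I\}$ chooses between a reform $R$ and the status quo $S$. Member $i$ obtains $u_i$ from $R$ and $0$ from $S$. We list utilities in decreasing order and assume
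$$u_1\ge\dots\ge u_I,\qquad u_I<0,\qquad W:=\sum_i u_i>0 .$$
Write $w_i=u_i^+$, $U^R=\sum_i w_i$ and $U^S=U^R-W$. For a vector $x$ we put $x(A)=\sum_{i\in A}x_i$, and we write $[m]=\{1,\dots,m\}$.

*Voting rules.* A voting rule $f$ classifies each set of seats as winning or losing. Subsets of losing sets lose, the empty set loses, and the full set wins. The reform passes when the seats voting for it form a winning set. The rule is *neutral* if, for every set, exactly one of that set and its complement wins.

Under the *quota* $\kappa$, the winning sets are those with at least $\kappa$ seats. *Simple majority* is $\kappa=\lfloor I/2\rfloor+1$. An *assembly* of size $2h+1$ designates that many seats, and a set wins if it contains more than $h$ of them. Assemblies are neutral. Members outside an assembly can still make and receive promises.

*Seating.* Member $i$ occupies seat $\pi(i)$, where $\pi$ is a uniformly random permutation revealed before bargaining. A coalition $L$ of members loses if $\pi(L)$ loses. By conditioning on the sorted utilities, this covers fixed seats with any exchangeable distribution of utilities.

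*Promises and equilibrium.* The game is that of LZ. Member $i$ promises member $j$ amounts $t_{ij}(R),t_{ij}(S)\ge0$. Let $r_i$ and $s_i$ be her net receipts under the two outcomes, so that her payoffs are $u_i+r_i$ and $s_i$. She votes for $R$ if and only if
$$x_i:=u_i+r_i-s_i\ge0 .$$
A different profile *blocks* $t$ if it strictly benefits everyone who changes a promise and everyone to whom a promise is reduced. A *strong equilibrium* is a profile that is not blocked.

Following LZ, the *minimal transfer* is the least value of $\frac12\sum_i|r_i|$ over strong equilibria with no promises contingent on $S$. We denote it by $\mathcal T_f$. It depends on the seating and is therefore random. For a quota rule it is deterministic, and we write $\mathcal T_\kappa$, or $\mathcal T_{\rm maj}$ for simple majority.

## 3 Equilibrium characterization

The characterization in LZ uses only the monotonicity of the rule. We record its general form and the resulting linear program.

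**Proposition 1 [Minimal transfers].** *Fix a voting rule and a seating. A profile is a strong equilibrium if and only if $x(L)\le W$ for every losing coalition $L$, and the reform then passes. Moreover,*
$$\mathcal T_f=U^R-\max\{y(\mathbb I):\ 0\le y\le w,\ \ y(L)\le W\text{ for every losing }L\}\ \le\ U^S. \tag{1}$$
*For a quota $\kappa=k+1\ge2$,*
$$\mathcal T_\kappa=\max_{k\le m\le I-1}\Big(w([m])-\frac mk\,W\Big)^+ . \tag{2}$$

The number $y_i$ is the part of her gain that supporter $i$ keeps. Stability requires that no losing coalition keep more than the whole surplus. Compensating the opponents in full, at cost $U^S$, always works. Formula (2) collects the cases computed by LZ.

**Example 1.** Let $u=(2,2,-3)$, so that $W=1$. Under simple majority each supporter can keep one unit, and $\mathcal T_{\rm maj}=2$. Now consider an assembly of one. If a supporter holds the seat, she keeps both units and the transfer is $1$. If the opponent holds it, the transfer is $3$. The expected transfer is $5/3$, so simple majority is not optimal among neutral rules.

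## 4 The limits of constitutional design

Define the *polarization* of the committee by
$$\Pi:=\max_{i<j}\ \frac{u_i-u_j}{(j-i)/I+1/\sqrt I}. \tag{3}$$
Utilities evenly spaced over an interval of length one have $\Pi\le1$. A gap of one between consecutive members makes $\Pi$ at least $\sqrt I/2$. The term $1/\sqrt I$ prevents sampling noise from being counted as polarization.

**Proposition 2 [Lower bound for every rule].** *Let $f$ be a voting rule, and let $2\le\kappa\le I$ be such that at least half of the sets of $\kappa-1$ seats lose under $f$. Put $\lambda=(I-1)/(\kappa-1)$. Then*
$$\mathbb E(\mathcal T_\kappa-\mathcal T_f)^+\le\min\Big\{(9\lambda^2+6\lambda)\,\Pi,\ \ \lambda\big(\sqrt{Wu_1/2}+u_1\big)\Big\}. \tag{4}$$
*In particular, every neutral rule satisfies*
$$\mathbb E(\mathcal T_{\rm maj}-\mathcal T_f)^+\le\min\big\{48\,\Pi,\ \sqrt{2Wu_1}+2u_1\big\}. \tag{5}$$

For any rule, let $\kappa(f)-1$ be the largest size at which at least half of the sets lose. If $\kappa(f)=1$, that quota needs no transfers. Otherwise (4) applies with $\kappa=\kappa(f)$, whatever the utilities. Because of the positive part, the bound credits $f$ for every seating in which it does better and ignores those in which it does worse.

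**Corollary 1 [Dispersed utilities].** *Suppose the seat holders' utilities are independent draws from a density that is at least $1/\Lambda$ on an interval and zero outside it. For every $I$ and every neutral rule,*
$$\mathbb E\big[(\mathcal T_{\rm maj}-\mathcal T_f)^+\,\mathbf 1_{W>0}\big]\le108\,\Lambda .$$

To see why the bound does not grow with $I$, consider a coalition that can overturn the reform under the quota rule. It may fail to do so under $f$. We show that it can typically be repaired by exchanging $O(\sqrt I)$ members for others who are, on average, $O(\sqrt I)$ places away in the utility ranking. With dispersed utilities, such an exchange costs $O(1/\sqrt I)$. Any other rule thus adds only a bounded amount to the opponents' bill.

**Proposition 3 [Tightness].** *Let $I\ge11$ be odd, $a\ge1$ and $1\le W\le I/10$. There are utilities with $u_1=1$, surplus $W$ and $\Pi\le100a$, and an assembly $f$, such that*
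$$\mathcal T_{\rm maj}-\mathbb E\mathcal T_f\ge\tfrac1{20}\min\{a,\sqrt W\}.$$

For $I$ and $W$ in this range, consider committees with $u_1=1$, surplus $W$ and polarization at most $b\ge100$. By Propositions 2 and 3, the largest expected saving of a neutral rule over simple majority is $\Theta(\min\{b,\sqrt W\})$, with absolute constants.

## 5 The optimal assembly

We now measure savings from the full compensation $U^S$. Let $n$ be the number of members with positive utility. For a standard normal variable $Z$, put $\Psi(\theta)=\mathbb E(\theta+Z)^+$.

**Proposition 4 [Exact asymptotics].** *Consider a sequence of committees with $u_1\le1$ and*
$$W\to\infty,\qquad W/I\to0,\qquad (2n/I-1)\sqrt{2W}\to\theta\in[0,\infty).$$

*(i) Every sequence of neutral rules satisfies*
$$U^S-\mathbb E\mathcal T_f\le(\Psi(\theta)+o(1))\sqrt{W/2}.$$

*(ii) If all positive utilities equal one, the assembly of size $2\lfloor W\rfloor+1$ attains this bound, whereas $U^S-\mathcal T_{\rm maj}=(\theta+o(1))\sqrt{W/2}$.*

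Since $\Psi(\theta)>\theta$, the assembly strictly improves on simple majority. At $\theta=0$ it saves asymptotically $\sqrt{W/(4\pi)}$, while simple majority saves $o(\sqrt W)$. The source of the advantage is the following observation.

**Lemma 1.** *Let $f$ be an assembly of size $2h+1$, with $h\le W$ and $h+1\le U^S$. If $H$ of its members have utility one, then $U^S-\mathcal T_f\ge(H-h)^+$.*

Under simple majority, the supporters in part (ii) keep only about $2W/I$ each, so a spare vote is worth little. In an assembly of about $2W$ members, they can keep their entire stakes. A favorable sampling margin, of order $\sqrt W$, then saves one unit per vote. An unfavorable margin never raises the transfer above $U^S$.

**Example 2.** Let $I$ be odd, let utilities be independent fair signs, and condition on $W>0$. Then $W$ is of order $\sqrt I$. Taking $m=n$ in (2) shows that simple majority saves at most $W(W+1)/(I-1)$, which has bounded expectation. An assembly with $h=\lfloor\sqrt I\rfloor$ saves at least a constant times $I^{1/4}$. This follows from Lemma 1 and the central limit theorem on the event $\sqrt I\le W\le2\sqrt I$. By (5), no neutral rule saves more than $O(I^{1/4})$. An assembly of square-root size is thus optimal up to a constant factor, even when it must be chosen before $W$ is known.

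## 6 Discussion of the assumptions

*Random seating.* Some ignorance about who holds which stake is essential. In Example 1, a designer who could identify a supporter would simply give her the decisive seat.

*The choice of benchmark.* Lowering the quota makes good reforms cheaper to pass and bad reforms more expensive to stop. The quota $\kappa=\kappa(f)$ does not exploit this trade-off. More than half of the sets of $\kappa$ seats win, so more than half of the sets of $I-\kappa$ seats cannot impose $S$. Suppose $W<0$ and $\kappa<I$, and exchange the roles of the alternatives, including in tie-breaking. Proposition 2 then compares $f$ with the same quota rule, with $\lambda=(I-1)/(I-\kappa)$.

*Scope.* We have not optimized the numerical constants in Section 4, and we do not claim that the dependence on $\lambda$ is sharp. Proposition 4 does not cover $\theta<0$.

## 7 Conclusion

When utilities are dispersed and seats are random, the minimal transfer that LZ obtain for simple majority is optimal among all neutral rules up to an additive constant in expectation. Weights, chambers and tiers can do almost nothing to reduce it. Larger savings require polarization and are at most of the order of the square root of the surplus, measured in units of the largest gain. Random assemblies attain the worst-case order. In the committees of Proposition 4(ii), they attain the optimal constant as well.

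## 8 Appendix: Proofs

**Proof of Proposition 1.**

**Step 1: sufficiency.** Note that $x(\mathbb I)=W$. Suppose $x(L)\le W$ for all losing $L$. If the supporters $\{i:x_i\ge0\}$ formed a losing coalition, its complement would be nonempty and have a nonnegative sum. This is impossible, so $R$ passes.

Consider a blocking deviation. Let $C\ne\emptyset$ be the members who must benefit, and let $\Delta r,\Delta s$ be the changes in net receipts. Both vectors sum to zero and are nonnegative outside $C$. If $R$ still passes, then $\Delta r_i>0$ on $C$, a contradiction.

Otherwise, let $N$ be the members now voting for $S$. We have $\Delta s_i>x_i$ on $C$ because these members benefit. The same holds on $N\setminus C$ because $x_i+\Delta r_i-\Delta s_i<0$ there. Summing over all members gives $0>x(C\cup N)$. But the complement of $C\cup N$ loses, so $x(C\cup N)\ge0$, a contradiction.

**Step 2: necessity.** Any zero-sum change in net receipts within a coalition can be produced by adding promises among its members. If the outcome is $S$, the change $\Delta r_i=W/I-x_i$ passes $R$ unanimously and gives everyone a gain of $W/I$. If the outcome is $R$ and $x(L)>W$ for a losing $L$, put $C=\mathbb I\setminus L$, so that $x(C)<0$. The change $\Delta s_i=x_i-x(C)/|C|$ on $C$ makes all of $C$ vote for $S$, defeats the reform, and benefits all of $C$.

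**Step 3: formula (1).** Let $x=u+r$ be an equilibrium. Since subsets of losing coalitions lose, $y_i=\min\{x_i,u_i\}^+$ is feasible in (1). Also
$$\tfrac12\sum_i|r_i|=\sum_i(u_i-x_i)^+\ge U^R-y(\mathbb I).$$
Conversely, let $y$ be optimal. The vector $(W/U^R)w$ is feasible, so $\beta=(y(\mathbb I)-W)/U^S$ lies in $[0,1]$. Put $x_i=y_i$ if $u_i\ge0$, and $x_i=\beta u_i$ otherwise. Then $x\le y$ and $x(\mathbb I)=W$. Thus $x$ is an equilibrium, with transfer $U^R-y(\mathbb I)\le U^S$.

**Step 4: formula (2).** Averaging $y(L)\le W$ over the $k$-subsets of $[m]$ gives $y([m])\le mW/k$. This proves "$\ge$". If $w_k\ge W/k$, equality is attained by $y_i=\min\{w_i,W/k\}$ and $m=|\{i:w_i\ge W/k\}|$. If $w_k<W/k$, it is attained by $m=k$ and $y_i=\min\{w_i,c\}$, where $c\in[w_k,w_1]$ is chosen so that $y([k])=\min\{W,w([k])\}$. ∎

**Proof of Lemma 1.** By (1) we may assume $H>h$. Put $y_i=1$ on the $H$ members in question. Distribute a further $W-h$ among the other members, subject to $y\le w$. This is possible because $U^R-H\ge W+h+1-(2h+1)$. A losing coalition contains at most $h$ assembly members, so its total is at most $W$. Since $y(\mathbb I)=W+H-h$, the claim follows from (1). ∎

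The proof of Proposition 2 uses two more lemmas and the following bound. Let $V_1,\dots,V_I$ be independent and uniform on $[0,1]$, with order statistics $V_{(1)}<\dots<V_{(I)}$, and put $\Delta=\max_j|IV_{(j)}-j|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\Delta>t)\le2e^{-2t^2/I}$. Hence
$$\mathbb E\Delta^2\le I. \tag{6}$$

For a $k$-set $B\subseteq\mathbb I$, define $D(B)=\sum_{j\in B}j-k(k+1)/2$. Comparing the elements of $B\setminus[k]$ with those of $[k]\setminus B$ gives
$$|B\setminus[k]|^2\le D(B). \tag{7}$$

**Lemma 2.** *Let $\mathcal F$ contain at least half of the $k$-subsets of $\mathbb I$, and let $\pi$ be a uniformly random permutation. Then*
$$\mathbb E\min\{D(B):\pi(B)\in\mathcal F\}\le9I .$$

**Proof.** Realize $\pi$ by $V_{\pi(j)}=V_{(j)}$. It is independent of the order statistics. Put $K=\pi([k])$ and $G=\min_{L\in\mathcal F}V(L)-V(K)\ge0$. We first show that $\mathbb EG\le3$.

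**Step 1: a likely set of labelings.** Let $p=k/I$, $\delta=1/\sqrt I$, $p_1=(p-\delta)^+$ and $p_2=\min\{p+\delta,1\}$. Give $i$ the label $X_i=1,2,3$ according as $V_i$ lies in $[0,p_1)$, $[p_1,p_2)$ or $[p_2,1]$. Let $\mu$ be the law of $X$. Let $\mathcal E$ be the set of labelings $\chi$ for which some $L\in\mathcal F$ satisfies
$$\{i:\chi_i=1\}\subseteq L\subseteq\{i:\chi_i\le2\}. \tag{8}$$

By Hoeffding's inequality, the event $|\{i:X_i=1\}|\le k\le|\{i:X_i\le2\}|$ has probability at least $1-2e^{-2}$. It depends only on the order statistics, so it is independent of the event $K\in\mathcal F$. When both occur, $X$ satisfies (8) with $L=K$. Therefore $\mu(\mathcal E)\ge(1-2e^{-2})/2$. The relative entropy of $\nu=\mu(\cdot\mid\mathcal E)$ with respect to $\mu$ is $\log(1/\mu(\mathcal E))\le1.01$.

**Step 2: coupling.** We construct a second labeling $X'$ from the same $V$, one coordinate at a time. For $c=1,2$, let
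$$q_{ic}=\nu(\chi_i\le c\mid\chi_1=X'_1,\dots,\chi_{i-1}=X'_{i-1}).$$
Define $X_i'$ like $X_i$, with thresholds $q_{i1},q_{i2}$ in place of $p_1,p_2$. Then $X'$ has law $\nu$, and $V_i$ is independent of $(q_{i1},q_{i2})$. Put $e_i=\max_c|q_{ic}-p_c|$. Pinsker's inequality and the chain rule for relative entropy give $\sum_i\mathbb Ee_i^2\le0.505$.

Choose $L\in\mathcal F$ satisfying (8) for $X'$. Since $|L|=|K|$,
$$G\le\sum_{L\setminus K}(V_i-p)+\sum_{K\setminus L}(p-V_i)\le\sum_i\Big[(V_i-p)^+\mathbf 1_{V_i<q_{i2}}+(p-V_i)^+\mathbf 1_{V_i\ge q_{i1}}\Big].$$
Given the thresholds, each of the two terms in brackets has expectation at most $(\delta+e_i)^2/2$. By Minkowski's inequality,
$$\mathbb EG\le\sum_i\mathbb E(\delta+e_i)^2\le(1+\sqrt{0.505})^2<3 .$$

**Step 3: from values to ranks.** Let $\pi(B)$ attain the minimum in $G$. By (7),
$$D(B)\le IG+2\Delta\,|B\setminus[k]|\le IG+2\Delta\sqrt{D(B)} .$$
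Hence $\sqrt{D(B)}\le\Delta+\sqrt{\Delta^2+IG}$. By (6), the right side has $L^2$ norm at most $\sqrt I+\sqrt{4I}=3\sqrt I$. ∎

For a set $A$ of seats, define
$$\sigma(A)=\Big(\max\{y(A):\ 0\le y\le\mathbf 1_A,\ \ y(L)\le W\text{ for every losing set of seats }L\}-W\Big)^+ .$$

**Lemma 3.** *The function $\sigma$ is nondecreasing and vanishes on losing sets. For every $A$ there is $y^A\in[0,1]^A$, equal to zero if $\sigma(A)=0$, such that*
$$y^A(A)\le W+\sigma(A),\qquad \sigma(A)-\sigma(A\setminus O)\le y^A(O)\quad\text{for all }O\subseteq A. \tag{9}$$

**Proof.** The first sentence follows from the definition. If $\sigma(A)>0$, take $y^A$ to be a maximizer. Its restriction to $A\setminus O$ is feasible for that set, which gives (9). If $\sigma(A)=0$, then (9) holds with $y^A=0$. ∎

**Proof of Proposition 2.** Assume $\mathcal T_\kappa>0$, since otherwise there is nothing to prove. Put $k=\kappa-1$, let $m$ attain the maximum in (2), and set $\rho=m/k\in[1,\lambda]$. Thus
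$$\mathcal T_\kappa=w([m])-\rho W.$$
For each seating, fix an optimal $y$ in (1) and put $z=w-y\ge0$, so that $\mathcal T_f=z(\mathbb I)$.

**Step 1: the polarization bound.** We sample members at regular intervals of the ranking, as in Madow (1949). Let $\xi$ be uniform on $[0,1)$ and independent of $\pi$, and put
$$j(\ell)=\lceil\rho(\ell-\xi)\rceil,\qquad \ell=1,\dots,I .$$
These indices are strictly increasing, and each member appears among them with probability $1/\rho$. Moreover, $j(\ell)\le m$ if and only if $\ell\le k$. Set $w_j=y_j=z_j=0$ for $j>I$.

For $\ell<\ell'$ we have $j(\ell')-j(\ell)\le\rho(\ell'-\ell)+1$. Since $w_I=0$, definition (3) gives
$$w_{j(\ell)}-w_{j(\ell')}\le\Pi\Big(\frac{\rho(\ell'-\ell)}I+\frac2{\sqrt I}\Big). \tag{10}$$

Choose a permutation $\tau$ of $\mathbb I$, depending only on the sampled indices, with $\tau(\ell)=j(\ell)$ whenever $j(\ell)\le I$. Given $\xi$, the permutation $\pi\circ\tau$ is uniform. Apply Lemma 2 to the losing $k$-sets of seats. It provides a random $k$-set $B$ such that the coalition $\tau(B)$ loses and $\mathbb ED(B)\le9I$. In particular, $\sum_{\ell\in B}y_{j(\ell)}\le y(\tau(B))\le W$.

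Pair the elements of $[k]\setminus B$ with those of $B\setminus[k]$. By (7) and (10),
$$\sum_{\ell=1}^Iz_{j(\ell)}\ \ge\ \sum_{\ell\in B}w_{j(\ell)}-W\ \ge\ \sum_{\ell\le k}w_{j(\ell)}-W-Q,$$
where $Q=\Pi\big(\rho D(B)/I+2\sqrt{D(B)/I}\big)\ge0$. The vector $z$ does not depend on $\xi$. Averaging over $\xi$ and multiplying by $\rho$ therefore gives
$$\mathcal T_f\ge\mathcal T_\kappa-\rho\,\mathbb E[Q\mid\pi].$$
Thus $\mathbb E(\mathcal T_\kappa-\mathcal T_f)^+\le\rho\,\mathbb EQ\le(9\rho^2+6\rho)\Pi$.

**Step 2: the surplus bound.** By homogeneity assume $u_1=1$. Let $K$ be a uniform $k$-subset of $[m]$, independent of $\pi$. Then $A=\pi(K)$ is a uniform $k$-set of seats, and $y(K)\le W+\sigma(A)$. Averaging over $K$ gives
$$\mathcal T_f\ge w([m])-y([m])\ge\mathcal T_\kappa-\rho\,\mathbb E[\sigma(A)\mid\pi].$$

We bound $\mathbb E\sigma(A)$ by the usual variance argument for self-bounding functions (Boucheron, Lugosi and Massart, 2013, Chapter 3). The spectral gap of the Bernoulli–Laplace chain (Diaconis and Shahshahani, 1987) gives, for every function $g$ of a uniform $k$-set,
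$$\operatorname{Var}g(A)\le\frac1I\,\mathbb E\sum_{i\in A,\,j\notin A}\Big[\big(g(A)-g((A\setminus\{i\})\cup\{j\})\big)^+\Big]^2 .$$
For $g=\sigma$, Lemma 3 bounds each summand by $(y_i^A)^2\le y^A_i$. Since $\mathbb P(\sigma(A)>0)\le1/2$, the Cauchy–Schwarz inequality gives $(\mathbb E\sigma(A))^2\le\frac12\mathbb E\sigma(A)^2$. Consequently
$$(\mathbb E\sigma(A))^2\le\operatorname{Var}\sigma(A)\le\mathbb E\,y^A(A)\le W/2+\mathbb E\sigma(A).$$
Hence $\mathbb E\sigma(A)\le\sqrt{W/2}+1$, which completes the proof of (4).

**Step 3: neutral rules.** The fraction $\alpha_k$ of losing $k$-sets is nonincreasing in $k$. Neutrality gives $\alpha_k+\alpha_{I-k}=1$, so $\alpha_{\lfloor I/2\rfloor}\ge1/2$. Simple majority has $\lambda\le2$, and (5) follows. ∎

**Proof of Corollary 1.** Write the utilities as the quantile function applied to $V_1,\dots,V_I$. This function is $\Lambda$-Lipschitz, and $V_{(j)}-V_{(i)}\le(j-i+2\Delta)/I$. Thus $\Pi\le\Lambda\max\{1,2\Delta/\sqrt I\}$, and (6) gives $\mathbb E\Pi\le\sqrt5\,\Lambda$. Given the sorted utilities, the seating is uniform. If nobody opposes the reform, both transfers vanish. Otherwise (5) applies on $\{W>0\}$, and $48\sqrt5<108$. ∎

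**Proof of Proposition 3.** Put $k=(I-1)/2$ and $v_j=\min\{1,100aj/I\}$ for $j\le k$. Let $qI$ be the number of indices with $v_j=1$. Then
$$\frac12\ \ge\ q\ \ge\ \frac12-\frac1{2I}-\frac1{100a}\ \ge\ 0.44 .$$
Take the utilities $v_k,\dots,v_1,0,-\gamma v_1,\dots,-\gamma v_k$, where $\gamma=1-W/\sum_jv_j$. We have $U^R\ge0.44I>3W$, so $\gamma\in(0,1)$ and $U^S>2W$. The surplus is $W$. Consecutive utilities differ by at most $100a/I$, so $\Pi\le100a$. Taking $m=k$ in (2) shows that $\mathcal T_{\rm maj}=U^S$.

Let $h=\lfloor\min\{a^2,W\}\rfloor$ and take the assembly of size $M=2h+1$. Then
$$\min\{a^2,W\}\le M\le3\min\{a^2,W\}\le0.3I .$$
The number $H$ of its members with utility one is hypergeometric, with
$$\mathbb EH=Mq\ge h-\frac M{100a}\ge h-\frac{\sqrt{3M}}{100}.$$

Put $Y=H-\mathbb EH$. Its variance is $Mq(1-q)(I-M)/(I-1)\ge M/6$. A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence
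$$\mathbb EY^4\le3M^2q^2(1-q)^2+Mq(1-q)\big(1-6q(1-q)\big)\le3M^2/16 .$$
By Hölder's inequality,
$$\mathbb EY^+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge0.078\sqrt M .$$
Therefore $\mathbb E(H-h)^+\ge0.06\sqrt M$, and Lemma 1 gives the result. ∎

For Proposition 4, let $\Phi$ be the standard normal distribution function and put $J=\Phi'\circ\Phi^{-1}$, with $J(0)=J(1)=0$. This function is continuous, symmetric about $1/2$, and satisfies $J''=-1/J$ on $(0,1)$. For a set function $g$, put
$$\Gamma g(A)=\sum_{i\in A}\big(g(A)-g(A\setminus\{i\})\big)^2.$$

**Lemma 4.** *For $\eta\in(0,1/2)$ and $c>1/2$ there is $\delta>0$, independent of $I$, with the following property. If $g:2^{\mathbb I}\to[\eta,1-\eta]$ satisfies $0\le g(A)-g(A\setminus\{i\})\le\delta$ for all $A$ and $i$, then for a uniformly random subset of $\mathbb I$,*
$$J(\mathbb Eg)\le\mathbb E\sqrt{J(g)^2+c\,\Gamma g}.$$

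**Proof.** Let $\eta\le a\le b\le1-\eta$ and $d=b-a$. Uniformly as $d\to0$,
$$J\Big(\frac{a+b}2\Big)-\frac{J(a)+J(b)}2=\frac{(1+o(1))d^2}{8J(b)},\qquad\frac{\sqrt{J(b)^2+cd^2}-J(b)}2=\frac{(1+o(1))cd^2}{4J(b)} .$$
Since $c>1/2$, there is $\delta>0$ such that $d\le\delta$ implies
$$J\Big(\frac{a+b}2\Big)\le\frac12J(a)+\frac12\sqrt{J(b)^2+cd^2}. \tag{11}$$

We induct on $I$, the case $I=0$ being trivial. On subsets of $[I-1]$, let $g_0(A)=g(A)$ and $g_1(A)=g(A\cup\{I\})$. Their means $a$ and $b$ satisfy $0\le b-a\le\delta$. The right side of the claim equals
$$\tfrac12\mathbb E\sqrt{J(g_0)^2+c\Gamma g_0}+\tfrac12\mathbb E\sqrt{J(g_1)^2+c\Gamma g_1+c(g_1-g_0)^2}.$$
By Jensen's inequality for the Euclidean norm and the induction hypothesis, this is at least the right side of (11). ∎

**Proof of Proposition 4.** Let $A^*$ be the seats of the members with positive utility. It is a uniform $n$-set, and (1) gives $U^S-\mathcal T_f\le\sigma(A^*)$. Steps 1–3 bound $\mathbb E\sigma(A^*)$.

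**Step 1: an unbiased set.** Let $A_0$ be a uniformly random set of seats and put $X=\sigma(A_0)/\sqrt{W/2}$. We claim that
$$\limsup\mathbb E(X-\theta)^+\le\mathbb E(Z-\theta)^+. \tag{12}$$
Neutrality gives $\mathbb P(X=0)\ge1/2$. The Poincaré inequality on the cube, $\operatorname{Var}g\le\frac12\mathbb E\Gamma g$, and Lemma 3 then give
$$\mathbb E\sigma(A_0)^2\le2\operatorname{Var}\sigma(A_0)\le W/2+\mathbb E\sigma(A_0).$$
So $X$ is bounded in $L^2$. It suffices to show that the distribution function $F$ of any subsequential limit $X_\infty$ satisfies $F\ge\Phi$ on $[0,\infty)$. Note that $F(0)\ge1/2$.

Let $\psi:\mathbb R\to[\eta,1-\eta]$ be smooth and nondecreasing, with $\psi'$ compactly supported. By (9), removing a seat lowers $X$ by at most $\sqrt{2/W}\to0$, and $\Gamma X\le2(1+\sigma/W)$. Thus, uniformly over sets,
$$\Gamma(\psi(X))\le2\big(\psi'(X)+o(1)\big)^2(1+\sigma/W).$$
Apply Lemma 4 to $\psi(X)$ and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. Pass to the limit, noting that $\mathbb E\sigma(A_0)/W\to0$, and then let $c\downarrow1/2$. We obtain
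$$J(\mathbb E\psi(X_\infty))\le\mathbb EJ(\psi(X_\infty))+\mathbb E\psi'(X_\infty).$$
Letting $\eta\downarrow0$ extends this to functions $\psi$ with values in $[0,1]$.

Choose $\psi$ equal to $0$ up to $t$ and to $1$ from $t+d$ on, with $\psi'\le1+1/d$. The right side is at most $(2+1/d)(F(t+d)-F(t))$. Letting $d\downarrow0$ gives $J(F(t))\le F'(t)$ wherever $F$ is differentiable.

If $t>0$ and $F(t)<1$, then $\Phi^{-1}\circ F$ is finite and nondecreasing on $[0,t]$, with derivative at least one almost everywhere. Therefore $\Phi^{-1}(F(t))\ge t+\Phi^{-1}(F(0))\ge t$. This proves (12).

**Step 2: a biased set.** Let $\varepsilon=(2n/I-1)^+$. Then $\varepsilon\to0$ and $\varepsilon W/\sqrt{W/2}\to\theta$. Put $B=\mathbb I\setminus A_0$. Form $O$ by selecting each element of $B$ independently with probability $\varepsilon$, and let $A=A_0\cup O$. Define
$$g=\sigma(A_0)-\sigma(B),\qquad Y=\max\{y^A(O),y^B(O)\}.$$
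The variable $g$ is symmetric, and neutrality gives $g^+=\sigma(A_0)$. We claim that
$$\sigma(A)\le(g+Y+1)^+. \tag{13}$$

This is clear if $A$ loses, and it follows from (9) if $A_0$ wins. In the remaining case, $A_0$ loses, $A$ wins, and $g=-\sigma(B)$. List $O$ with the elements satisfying $y_i^B\le y_i^A$ first. Let $O'$ be the shortest initial segment for which $A_0\cup O'$ wins. Removing the last element of $O'$ makes this set lose, and its complement $B\setminus O'$ loses by neutrality. By (9),
$$\sigma(A)+\sigma(B)\le1+y^A(O\setminus O')+y^B(O').$$
As an initial segment $O'$ grows from $\emptyset$ to $O$, the sum $y^A(O\setminus O')+y^B(O')$ first decreases and then increases. It is therefore at most the larger of its two end values, which is $Y$. This proves (13).

Write $\bar\sigma=\mathbb E\sigma(A)$, and note that $\mathbb E\sigma(B)=\mathbb E\sigma(A_0)\le\bar\sigma$. Given $A$, its elements belong to $O$ independently with probability $\varepsilon/(1+\varepsilon)$. Hence $y^A(O)$ has conditional mean and variance at most $\varepsilon(W+\sigma(A))$. The same bounds hold with $B$ in place of $A$. It follows that
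$$\mathbb E(Y-\varepsilon W)^+\le2\varepsilon\bar\sigma+2\sqrt{\varepsilon(W+\bar\sigma)}\le3\varepsilon\bar\sigma+2\sqrt{\varepsilon W}+1 .$$
By symmetry, $\mathbb E(g+\varepsilon W)^+=\varepsilon W+\mathbb E(\sigma(A_0)-\varepsilon W)^+$. Taking expectations in (13) therefore gives
$$(1-3\varepsilon)\bar\sigma\le\varepsilon W+\mathbb E(\sigma(A_0)-\varepsilon W)^++2\sqrt{\varepsilon W}+2 .$$
Since $\theta+\mathbb E(Z-\theta)^+=\Psi(\theta)$, inequality (12) yields $\bar\sigma\le(\Psi(\theta)+o(1))\sqrt{W/2}$.

**Step 3: a fixed number of supporters.** Realize $A^*$ and $A$ as the first $n$ and the first $N$ seats of a uniformly random order. Here $N$ is an independent binomial variable with parameters $I$ and $(1+\varepsilon)/2$, so $\mathbb EN\ge n$. Given $A^*$, each of its elements lies outside $A$ with probability $\mathbb E(n-N)^+/n\le\sqrt I/(2n)$. By Lemma 3,
$$\mathbb E\sigma(A^*)\le\bar\sigma+\frac{\sqrt I}{2n}\big(W+\mathbb E\sigma(A^*)\big).$$
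As $n/I\to1/2$ and $W/\sqrt I=o(\sqrt W)$, part (i) follows.

**Step 4: attainment.** Suppose all positive utilities equal one, and let $h=\lfloor W\rfloor$. Eventually $U^S=n-W\ge h+1$, so Lemma 1 applies. The hypergeometric variable $H$ has variance $(1+o(1))W/2$, and
$$\mathbb EH-h=W(2n/I-1)+O(1).$$
By the central limit theorem for sampling without replacement, $(H-h)/\sqrt{W/2}$ converges in law to $\theta+Z$. Fatou's lemma gives $\mathbb E(H-h)^+\ge(\Psi(\theta)-o(1))\sqrt{W/2}$, which matches part (i).

For simple majority, put $k=\lfloor I/2\rfloor$. Since $W/k\to0$, the maximum in (2) is eventually positive and attained at $m=\max\{n,k\}$. Hence
$$U^S-\mathcal T_{\rm maj}=W(n/k-1)^+=(\theta+o(1))\sqrt{W/2}.\qquad∎$$

## References

Barvinok, A. and A. Samorodnitsky (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics* 158.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25.

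Bobkov, S. G. and F. Götze (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields* 114.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Buchanan, J. M. and G. Tullock (1962). *The Calculus of Consent*. University of Michigan Press.

Diaconis, P. and M. Shahshahani (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis* 18.

Diermeier, D. and R. B. Myerson (1999). Bicameralism and its consequences for the internal organization of legislatures. *American Economic Review* 89.

Groseclose, T. and J. M. Snyder (1996). Buying supermajorities. *American Political Science Review* 90.

Heilman, S. (2021). Designing stable elections: A survey. arXiv:2006.05460.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

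Jackson, M. O. and S. Wilkie (2005). Endogenous games and mechanisms: Side payments among players. *Review of Economic Studies* 72.

Kavner, J. (2026). Stabilizing welfare-maximizing decisions via endogenous transfers. arXiv:2601.15563.

Lazrak, A. and J. Zhang (2023). Unlocking democratic efficiency: How coordinated outcome-contingent promises shape decisions. arXiv:2304.08008.

Le Breton, M., P. Sudhölter and V. Zaporozhets (2012). Sequential legislative lobbying. *Social Choice and Welfare* 39.

Louis-Sidois, C. and L. Musolff (2024). Buying voters with uncertain instrumental preferences. *Theoretical Economics* 19.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

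Rae, D. W. (1969). Decision-rules and individual values in constitutional choice. *American Political Science Review* 63.
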